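\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title[A short proof of the G\"otze--Zaitsev bound]
{A short proof of the G\"otze--Zaitsev bound in the
Littlewood--Offord problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\"otze and Zaitsev bounded the concentration function of a sum of
independent identically distributed real random variables with weights
in $\mathbf R^d$ by an average of concentration functions of a
symmetric compound Poisson distribution, up to a factor depending
on~$d$. We derive their theorem from Jensen's inequality and the
formula for the Gaussian characteristic function, without quoting any
result on concentration functions. The proof shows that the factor can
be taken to be $(d+1)e^{(d+1)/2}$.
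\end{abstract}

\maketitle

The purpose of this note is to give a short, self-contained proof of
the main theorem of G\"otze and Zaitsev~\cite{GZ}. Their argument
rests on a continuous form of H\"older's inequality, on the
multivariate Ess\'een inequality, and on a converse of the latter.
We drop the first of these tools and replace each of the other two by
a single computation with the Gaussian distribution.

Throughout, $X,X_1,X_2,\ldots$ are independent real random variables
with a common distribution, and $a=(a_1,\ldots,a_n)$ is a collection
of vectors in~$\mathbf R^d$. We write $F_a$ for the distribution of
$S_a=\sum_{k=1}^nX_ka_k$. Let $B=\{y\in\mathbf R^d:\|y\|\le1/2\}$ be
the Euclidean ball of unit diameter. A distribution $F$ on
$\mathbf R^d$ has the concentration function
$$
Q(F,\tau)=\sup_{x\in\mathbf R^d}F\{x+\tau B\},\qquad 0<\tau<\infty,
$$
and we put $Q(F,\infty)=1$. The problem of bounding $Q(F_a,\tau)$ in
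terms of $a$ is named after Littlewood and Offord~\cite{LO}. Its
history and its role in random matrix theory are surveyed by Nguyen
and Vu~\cite{NV}. Eliseeva and Zaitsev~\cite{EZ} reduced it to a
question about infinitely divisible distributions, to which Arak's
inequalities apply (see~\cite{GEZ}). The theorem of~\cite{GZ} is a
further form of this reduction, and its applications are developed
in~\cite{GZ24}.

Some more notation is needed. By $G$ we mean the distribution of
$X_1-X_2$, and $p(\delta)=\mathbf P(|X_1-X_2|>\delta)$. The
characteristic function of $F$ is
$\widehat F(t)=\int e^{i\langle t,y\rangle}F\{dy\}$. An inequality
between measures is required to hold on all Borel sets. The sign
$\ll_d$ stands for an inequality up to a positive factor that depends
on $d$ alone. For $z\in\mathbf R$ and $\lambda\ge0$, let $H_z^\lambda$
be the symmetric compound Poisson distribution on $\mathbf R^d$ with
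\begin{equation}\label{H}
\widehat H_z^\lambda(t)=\exp\Big(-\frac\lambda2\sum_{k=1}^n
\big(1-\cos(\langle t,a_k\rangle z)\big)\Big)>0.
\end{equation}
Finally, put
$$
C_d=(d+1)\,e^{(d+1)/2}.
$$

The following statement is Theorem~1 of~\cite{GZ}, with an explicit
constant and with an intermediate bound in which the ball is centered
at the origin. As in~\cite{GZ}, we read $\tau|z|^{-1}$ as $\infty$
when $z=0$.

\begin{theorem}\label{main}
Suppose that $V\le G$ is a Borel measure on $\mathbf R$ of total mass
$\lambda>0$, and put $W=\lambda^{-1}V$. Then, for every $\tau>0$,
\begin{equation}\label{bound}
Q(F_a,\tau)\le C_d\int H_z^\lambda\{\tau B\}\,W\{dz\}
\le C_d\int Q\big(H_1^\lambda,\tau|z|^{-1}\big)\,W\{dz\}.
\end{equation}
\end{theorem}

The two corollaries in~\cite{GZ} are obtained by the choices of $V$
made there. The first of them goes back to~\cite{EZ} and~\cite{GEZ}.

\begin{corollary}\label{c1}
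If $\varepsilon,\tau>0$, then
$Q(F_a,\tau)\le C_d\,Q\big(H_1^{p(\tau/\varepsilon)},\varepsilon\big)$.
\end{corollary}

This is trivial if $p(\tau/\varepsilon)=0$. Otherwise, let $V$ be the
restriction of $G$ to the set $\{z:|z|>\tau/\varepsilon\}$, on which
$\tau|z|^{-1}<\varepsilon$.

\begin{corollary}\label{c2}
Let $X$ be non-degenerate and $\varepsilon,\tau>0$. Put $f(0)=0$,
$f(z)=\lceil\tau/(\varepsilon|z|)\rceil^{-d}$ for $z\ne0$, and
$\lambda=\int f(z)\,G\{dz\}$. Then
$$
Q(F_a,\tau)\ll_d\lambda^{-1}Q(H_1^\lambda,\varepsilon).
$$
\end{corollary}

Here one takes $V\{dz\}=f(z)\,G\{dz\}$. For $z\ne0$, covering the ball
$\tau|z|^{-1}B$ by translates of $\varepsilon B$ gives
$f(z)\,Q(H_1^\lambda,\tau|z|^{-1})\ll_d Q(H_1^\lambda,\varepsilon)$,
and it remains to integrate with respect to~$\lambda^{-1}G$.
\medskip

Let us compare the proof below with the earlier work. In~\cite{EZ}
and~\cite{GZ}, the passage to characteristic functions and back is
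made by the inequalities
\begin{equation}\label{ess}
Q(F,\tau)\ll_d\tau^d\int_K|\widehat F(t)|\,dt,\qquad
\tau^d\int_K\widehat H(t)\,dt\ll_d Q(H,\tau),
\end{equation}
where $K=[-1/\tau,1/\tau]^d$, the distribution $F$ is arbitrary, and
$\widehat H\ge0$. Both are quoted there, the first from
Ess\'een~\cite{Es}, the second from Arak~\cite{Ar} and
Zaitsev~\cite{Za}. Between these two steps, the integrations in $t$
and $z$ are interchanged by a H\"older inequality, which is proved for
discrete $W$ and extended by weak approximation. In~\cite{GZ},
Jensen's inequality is then applied to the result.

We use neither~\eqref{ess} nor H\"older's inequality. Jensen's
inequality is applied for each fixed $t$, so that Fubini's theorem
suffices for the interchange, and the integral in $t$ is taken with
respect to the Gaussian distribution. These two devices, which give
\eqref{point} and~\eqref{upper} below, are known in the
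Littlewood--Offord problem. See Friedland and Sodin~\cite{FS},
Rudelson and Vershynin~\cite{RV}, and especially the proof of
Lemma~3.2 in Friedland, Giladi and Gu\'edon~\cite{FGG}, where the
Gaussian integral is afterwards estimated by Diophantine methods.

What we add is the return~\eqref{lower} from the Gaussian integral to
the probability of one ball. Inserting the factor $1+\|t\|^2$ can only
increase the integral, and it turns the Gaussian kernel into a
function that is negative outside the ball. No tail is left to
estimate, and no covering argument is needed. The device is borrowed
from the geometry of numbers. It is the computation behind
Banaszczyk's second moment bound for Gaussian measures on
lattices~\cite{Ba}, and the signs of the kernel and of its Fourier
transform are those required in the sphere packing bound of Cohn and
Elkies~\cite{CE}.
\medskip

\noindent{\bf Proof of Theorem~\ref{main}.}
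The second inequality in~\eqref{bound} holds because $H_z^\lambda$ is
the image of $H_1^\lambda$ under the map $y\mapsto zy$ (for $z=0$ both
integrands equal~$1$). The first is unchanged when $\tau$ and all the
$a_k$ are multiplied by the same positive number. We may therefore
assume that
$$
\tau B=\{y:\|y\|^2\le d+1\}.
$$

For real $s$ we have
$|\mathbf E\,e^{isX}|^2=\int\cos(sz)\,G\{dz\}$. Using in turn the
inequality $u\le e^{-(1-u^2)/2}$ for each factor of
$|\widehat F_a(t)|$, the relation $G\ge\lambda W$, and Jensen's
inequality, we get
\begin{align}
|\widehat F_a(t)|
&\le\exp\Big(-\frac12\int\sum_{k=1}^n
\big(1-\cos(\langle t,a_k\rangle z)\big)\,G\{dz\}\Big)\nonumber\\
&\le\exp\Big(\int\log\widehat H_z^\lambda(t)\,W\{dz\}\Big)
\le\int\widehat H_z^\lambda(t)\,W\{dz\}.\label{point}
\end{align}

The standard Gaussian distribution $\Phi$ on $\mathbf R^d$ satisfies
\begin{align}
\int e^{i\langle t,y\rangle}\,\Phi\{dt\}&=e^{-\|y\|^2/2},\label{g1}\\
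\int(1+\|t\|^2)\,e^{i\langle t,y\rangle}\,\Phi\{dt\}
&=(d+1-\|y\|^2)\,e^{-\|y\|^2/2},\label{g2}
\end{align}
where \eqref{g2} is obtained by applying $1-\Delta$ to~\eqref{g1},
with $\Delta$ the Laplacian in~$y$. By~\eqref{g1}, for every
$x\in\mathbf R^d$,
\begin{align}
e^{-(d+1)/2}F_a\{x+\tau B\}
&\le\int e^{-\|y-x\|^2/2}\,F_a\{dy\}\nonumber\\
&=\int e^{-i\langle t,x\rangle}\widehat F_a(t)\,\Phi\{dt\}
\le\int|\widehat F_a(t)|\,\Phi\{dt\}.\label{upper}
\end{align}
The function~\eqref{g2} is at most $d+1$ on $\tau B$ and is negative
elsewhere. Since $\widehat H_z^\lambda>0$, it follows that
\begin{align}
\int\widehat H_z^\lambda(t)\,\Phi\{dt\}
&\le\int(1+\|t\|^2)\,\widehat H_z^\lambda(t)\,\Phi\{dt\}\nonumber\\
&=\int(d+1-\|y\|^2)\,e^{-\|y\|^2/2}\,H_z^\lambda\{dy\}\nonumber\\
&\le(d+1)\,H_z^\lambda\{\tau B\}.\label{lower}
\end{align}
Now integrate~\eqref{point} with respect to $\Phi$, apply
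\eqref{upper} on the left and~\eqref{lower} on the right, and take the
supremum over~$x$. This gives~\eqref{bound}. Fubini's theorem applies
throughout, since all the measures are finite and the integrands are
dominated by the $\Phi$-integrable function $1+\|t\|^2$.
$\square$\medskip

\noindent{\bf Remark.}
The H\"older step in~\cite{EZ} and~\cite{GZ} yields a geometric mean
over $z$, which can be smaller than the arithmetic mean. The same
refinement is available here. Put $q(z)=H_z^\lambda\{\tau B\}$. The
atom of the compound Poisson distribution at zero shows that
$e^{-\lambda n/2}\le q(z)\le1$. In the last step of~\eqref{point},
apply Jensen's inequality to $\widehat H_z^\lambda(t)/q(z)$ instead:
$$
|\widehat F_a(t)|\le\exp\Big(\int\log q(z)\,W\{dz\}\Big)
\int\frac{\widehat H_z^\lambda(t)}{q(z)}\,W\{dz\}.
$$
With $\tau$ normalized as in the proof, \eqref{lower} bounds the
$\Phi$-integral of the last factor by $d+1$. Hence, by~\eqref{upper},
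under the assumptions of Theorem~\ref{main},
$$
Q(F_a,\tau)\le
C_d\exp\Big(\int\log H_z^\lambda\{\tau B\}\,W\{dz\}\Big).
$$

\end{document}
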